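\documentclass[a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{define}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}\,}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Reverse Theorem\\ for Precise All-Pay Bidding Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discrete all-pay bidding game, two players bid chips for control of each move and pay their bids to each other. Ties go to the player with advantage, who holds at least half of the chips. The Reverse Theorem of Menz, Wang and Xie concerns precise games, in which an extra chip is strictly valuable at every successor position. It says that any optimal bid distribution of the player with advantage, read backwards, is optimal for her opponent. We give a short proof of this theorem. Besides the minimax theorem, it uses a single observation: if the opponent sometimes bids zero, then every best reply of the player with advantage is a bid that he also makes.
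\end{abstract}

\section{Introduction}

An all-pay auction charges the losing bidder as well as the winner. Such an auction can replace the rule that players alternate in a combinatorial game. Before each move, both players secretly choose a whole number of chips and then hand that many to each other. The higher bidder decides who moves. Equal bids are settled in favor of the player with \textbf{advantage}: the one who holds more chips, or a fixed player if the holdings are equal.

When only the winner pays, we get the Richman games of \cite{LLPU,LLPSU}, whose discrete version is treated in \cite{DP}. There the players have no need to randomize. Once the loser pays too, a player whose bid can be predicted will be narrowly outbid or left to overpay, and mixed strategies become necessary.

Menz, Wang and Xie \cite{MWX} developed the theory of these mixed strategies. Their central result is the Reverse Theorem \cite[Theorem 2.3]{MWX}, on which their uniqueness results and their algorithm depend. Later papers study all-pay bidding with payments to a bank \cite{AIT} and in games of infinite duration \cite{AJZ}, but we know of no proof of the Reverse Theorem other than the original. Our goal is to give a simpler one.

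\subsection{A Turn of All-Pay Bidding}

We first look at the theorem in a small case. Alice and Bob have two chips each, and Alice has advantage. Suppose her chances of winning are
\[
\frac1{10}\begin{pmatrix} 7&1&0\\ 4&7&1\\ 7&4&7\end{pmatrix},
\]
where her bid $0$, $1$ or $2$ selects the column and Bob's selects the row. If she bids with probabilities $(\frac23,\frac13,0)$, then Bob's three bids leave her with chances $\frac12,\frac12,\frac35$. Now let Bob use her two nonzero probabilities in the opposite order, $(\frac13,\frac23,0)$. Alice's three bids then win with chances $\frac12,\frac12,\frac1{15}$. Each player has secured $\frac12$, so both strategies are optimal.

Notice that Alice's best replies, $0$ and $1$, are bids that Bob makes himself. She has no reason to bid $2$: since he never bids $2$, a bid of $1$ wins the same auctions for less. This is the observation behind our proof.

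\subsection{Overview of Results}

In Section \ref{sec:precise} we prove the Reverse Theorem under its original hypotheses, for every optimal strategy of the player with advantage.

The proof in \cite{MWX} begins by describing the supports of both players' optimal strategies. Two interlocking implications show that the supports have no gaps and nearly the same endpoints. This determines the payoff against the bids from $1$ up to the top bid of the player with advantage. A separate argument, with two cases, determines the payoff against $0$. Finally, the reversed strategy is tested against low bids and high bids in separate calculations.

We keep three ingredients of that proof: saving a chip, shifting a strategy down, and the reflection symmetry of a Toeplitz matrix. In particular, Lemma \ref{lem:match} is the chip-saving step in the proof of \cite[Proposition 2.2]{MWX}, a kind of argument that is also standard for all-pay auctions (see \cite{BKV}). Our contribution is to apply it to strategies \emph{not yet known to be optimal}, above all to the reversed strategy itself. That strategy then has to be tested only against bids in its own support. As a result, we need no information about gaps or lengths, no induction, and no distinction between low and high bids.

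In Section \ref{sec:compute} we show that the absence of gaps, uniqueness, and the strategy formula for the player with advantage, all due to \cite{MWX}, can be recovered afterwards. We do not revisit that paper's convergence results or its search algorithm.

\section{Strategies in Precise Games}\label{sec:precise}

Consider one turn $G_{a,b}$ of a finite acyclic game without draws, at a nonterminal position $G$. Player $A$ has $a$ chips and player $B$ has $b$ chips. We name the players so that $A$ has advantage; thus $a\ge b$. Write $v_A$ for her probability of winning under optimal play.

If $A$ bids $j$ and $B$ bids $i$, the outcome depends only on $k=j-i$. The holdings become $a-k$ and $b+k$, and $A$ wins the bid exactly when $k\ge0$. Let $p(k)$ be the maximum of $v_A(G'_{a-k,b+k})$ over the positions $G'$ to which $A$ can move, and let $q(k)$ be its minimum over those to which $B$ can move. The winner of the bid chooses the mover, so the \textbf{payoff} to $A$ is
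\[
\alpha(k)=\begin{cases}\max(p(k),q(k))&\text{if }0\le k\le a,\\ \min(p(k),q(k))&\text{if }-b\le k<0.\end{cases}
\]

The game is \textbf{precise} if, at each successor position, a player strictly gains by receiving a chip from the other. In that case $p$ and $q$ are strictly decreasing, and so are their maximum and their minimum. Hence
\begin{equation}\label{eq:P}
\alpha(k-1)>\alpha(k)\qquad\text{for } -b<k\le a,\ k\ne0.
\end{equation}
These are the inequalities of \cite[Remark 1]{MWX}. Our proofs use only \eqref{eq:P} and $a\ge b$, so they apply to any real payoffs satisfying these two conditions.

We regard a \textbf{strategy} as a random bid: $X\in\{0,\dots,a\}$ for $A$ and, independently, $Y\in\{0,\dots,b\}$ for $B$. Its support, written $\supp$, is the set of bids having positive probability. A \textbf{best reply} to $Y$ is a bid $j\in\{0,\dots,a\}$ that maximizes $\E\alpha(j-Y)$.

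By the minimax theorem \cite{vN}, there is a unique number $v$ for which some strategies $X$ and $Y$ satisfy
\[
\E\alpha(X-i)\ge v\quad(0\le i\le b),\qquad\qquad \E\alpha(j-Y)\le v\quad(0\le j\le a).
\]
Such strategies are called \textbf{optimal}, and the Nash equilibria are exactly the pairs of optimal strategies. For such a pair, averaging the inequalities gives $\E\alpha(X-Y)=v$, so equality holds at every bid that is used. This is the usual indifference principle:
\begin{equation}\label{eq:indiff}
\text{each $j\in\supp X$ is a best reply to $Y$,}\qquad \E\alpha(X-i)=v\ \text{ for each $i\in\supp Y$.}
\end{equation}

\begin{lemma}\label{lem:match}
Let $G_{a,b}$ be precise, and let $Y$ be any strategy for $B$ with $0\in\supp Y$. Then every best reply to $Y$ lies in $\supp Y$.
\end{lemma}

\begin{proof}
If a bid $j$ is not in $\supp Y$, then $j\ge1$ and $j-Y$ is never $0$. By \eqref{eq:P}, $\E\alpha(j-1-Y)>\E\alpha(j-Y)$, so $j-1$ is a better reply.
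\end{proof}

\begin{define}
If $n=\max\supp X$, the \textbf{reverse} of $X$ is $n-X$. On probability vectors, reversal sends $(s_0,\dots,s_n,0,\dots,0)$ to $(s_n,\dots,s_0,0,\dots,0)$.
\end{define}

\begin{theorem}[Reverse Theorem]\label{thm:reverse}
Let $G_{a,b}$ be precise, and let $X$ be any optimal strategy for the player $A$ with advantage. Then its reverse $n-X$ is an optimal strategy for $B$.
\end{theorem}

\begin{proof}
Let $Y$ be optimal for $B$, with lowest bid $m$. By Lemma \ref{lem:match}, a best reply to $Y-m$ has the form $i-m$ with $i\in\supp Y$. It pays $\E\alpha(i-Y)$, which is at most $v$ because $i\le b\le a$ is a legal bid for $A$. So $Y-m$ is also optimal, and we may assume that $0\in\supp Y$.

Now \eqref{eq:indiff} and the lemma give $\supp X\subseteq\supp Y$. Hence $n\le b$ and
\begin{equation}\label{eq:self}
\E\alpha(X-i)=v\qquad\text{for each } i\in\supp X.
\end{equation}

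Thus $n-X$ is a legal strategy for $B$, and its support contains $0$. By the lemma, a best reply to it has the form $n-i$ with $i\in\supp X$. This reply pays
\[
\E\alpha\big((n-i)-(n-X)\big)=\E\alpha(X-i)=v,
\]
so $n-X$ is optimal.
\end{proof}

We close the section with two remarks on the scope of the theorem.

\begin{remark}
Suppose $\alpha$ satisfies \eqref{eq:P} with weak inequalities. Giving each chip a value $x>0$, as in \cite[Section 3.1]{MWX}, produces the payoffs $\alpha(k)+x(a-k)$. These satisfy \eqref{eq:P}, so our proof covers the adjusted games too.
\end{remark}

\begin{remark}
Neither of our two conditions can simply be dropped. For strictness, take the example from \cite[Section 2]{MWX} in which $a=5$, $b=3$, and $\alpha$ is $1$ on $\{0,1,2\}$ and $0$ elsewhere. It satisfies \eqref{eq:P} weakly. The uniform strategies on $\{1,3\}$ for $A$ and on $\{0,3\}$ for $B$ each secure $\frac12$, so they are optimal. The reverse of the first is uniform on $\{0,2\}$, and always loses to the bid $2$.

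For the condition $a\ge b$, take $a=0$, $b=1$, $\alpha(0)=1$ and $\alpha(-1)=0$. Then \eqref{eq:P} is vacuous. Player $A$ must bid $0$, while the only optimal strategy for $B$ is to bid $1$.
\end{remark}

\section{Computing the Optimal Strategy}\label{sec:compute}

The proof above never asked which bids $A$ actually makes. We can now answer that question, recovering the part of \cite[Proposition 2.2]{MWX} that concerns her. Throughout this section, $G_{a,b}$ is precise and $X$ is an optimal strategy for the player $A$ with advantage, with highest bid $n$.

\begin{corollary}\label{cor:gapfree}
The support of $X$ is $\{0,\dots,n\}$.
\end{corollary}

\begin{proof}
Otherwise some $i\ge1$ lies in $\supp X$ while $i-1$ does not. Then $X-i+1$ is never $0$, so \eqref{eq:P} and \eqref{eq:self} give $\E\alpha(X-(i-1))<\E\alpha(X-i)=v$. This contradicts the optimality of $X$.
\end{proof}

Let $s=(s_0,\dots,s_n)^T$ be the probability vector of $X$, let $M=(\alpha(j-i))_{0\le i,j\le n}$, and let $\mathbf 1$ be the all-ones vector. We now know that $s$ is strictly positive and that $Ms=v\mathbf 1$. These facts lead to Theorems 2.4 and 3.5 of \cite{MWX}.

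\begin{corollary}
Player $A$ has exactly one optimal strategy. If $v\ne0$, then $M$ is invertible and
\[
s=\frac{M^{-1}\mathbf 1}{\mathbf 1^TM^{-1}\mathbf 1}.
\]
\end{corollary}

\begin{proof}
We claim that if $Mz$ is a constant vector, then $z$ is a multiple of $s$. If not, the ratios $z_j/s_j$ are not all equal. After replacing $z$ by $-z$ if necessary, their minimum $\lambda$ is less than $z_n/s_n$. Then $w=z-\lambda s$ is nonnegative, with $w_n>0$ and $w_i=0$ for some $i<n$. Since $Mw$ is constant, \eqref{eq:P} gives the contradiction
\[
0=(Mw)_{i+1}-(Mw)_i=\sum_{j\ne i}\big(\alpha(j-i-1)-\alpha(j-i)\big)w_j>0.
\]

Let $X'$ be any optimal strategy for $A$, with highest bid $n'$. By Theorem \ref{thm:reverse} and \eqref{eq:indiff}, $n'$ is a best reply to $n-X$, so $n'\le n$ by Lemma \ref{lem:match}. Exchanging $X$ and $X'$ shows that $n'=n$. The probability vector $s'$ of $X'$ therefore satisfies $Ms'=v\mathbf 1$, and the claim gives $s'=s$.

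Finally, let $v\neq 0$. By the claim, the kernel of $M$ consists of multiples of $s$, and it is trivial because $Ms\ne0$. Thus $M^{-1}\mathbf 1=s/v$, and normalizing gives the formula.
\end{proof}

When the payoffs are probabilities and there is at least one chip in play, the condition $v\ne0$ is automatic, since $v\ge s_0\alpha(0)$ and $\alpha(0)>\alpha(1)\ge0$. Once $n$ is known, one linear system therefore gives the optimal strategy for $A$, and reading its solution backwards gives an optimal strategy for $B$.

\begin{thebibliography}{9}

\bibitem{LLPU}
A. J. Lazarus, D. E. Loeb, J. G. Propp and D. Ullman, Richman games, in \emph{Games of No Chance}, MSRI Publications 29, Cambridge University Press, 1996, 439--449.

\bibitem{LLPSU}
A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist and D. H. Ullman, Combinatorial games under auction play, \emph{Games and Economic Behavior} 27 (1999), 229--264.

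\bibitem{DP}
M. Develin and S. Payne, Discrete bidding games, \emph{Electronic Journal of Combinatorics} 17 (2010), R85. arXiv:0801.0579.

\bibitem{MWX}
M. Menz, J. Wang and J. Xie, Discrete all-pay bidding games, 2015. arXiv:1504.02799.

\bibitem{AIT}
G. Avni, R. Ibsen-Jensen and J. Tkadlec, All-pay bidding games on graphs, \emph{Proceedings of AAAI}, 2020. arXiv:1911.08360.

\bibitem{AJZ}
G. Avni, I. Jecker and Dj. \v{Z}ikeli\'c, Infinite-duration all-pay bidding games, \emph{Proceedings of SODA}, 2021. arXiv:2005.06636.

\bibitem{BKV}
M. R. Baye, D. Kovenock and C. G. de Vries, The all-pay auction with complete information, \emph{Economic Theory} 8 (1996), 291--305.

\bibitem{vN}
J. von Neumann, Zur Theorie der Gesellschaftsspiele, \emph{Mathematische Annalen} 100 (1928), 295--320.

\end{thebibliography}

\end{document}
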